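# Exponentially slow annealing of the partially parallel Gibbs sampler on a ferromagnetic comb

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs sampler in which every site is updated independently with a fixed probability $\tau\in(0,1)$. Ferrari, Frigessi and Schonmann showed that annealing with this sampler finds the ground states of Ising chains with free ends. We attach one extra spin to every third site of a chain of length $3n$, and take ferromagnetic interactions in suitable intervals that depend on $\tau$ but not on $n$. The limiting support is still the set of ground states, and the sequential sampler reaches it in polynomial time. However, from a uniformly random start and under every monotone cooling schedule, the partially parallel sampler needs time $e^{\kappa n}$ for an open set of these interactions. For independent uniformly distributed interactions it typically needs time $e^{\kappa\sqrt n}$. Both exponents have the correct order.

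## 1. Introduction

Simulated annealing is slow, and an obvious remedy is to update many sites at once. In Trouvé's partially parallel scheme (see [14] and the account in [6]), each site is updated at each step with probability $\tau$, independently of the others. The Gibbs measure is then in general not invariant. One must therefore ask whether the algorithm still finds the maxima of the energy function, called the ground states, and how long it takes.

Ferrari, Frigessi and Schonmann [6] answered the first question positively for Ising chains with free ends, for generic rings and for the constant ferromagnet on a square. In one dimension they represent the sampler as a voter model. Their key observation is that a single dual path behaves as it does for the sequential sampler. For interactions bounded away from zero and infinity, this argument also gives a polynomial running time on a segment (Proposition 2 below).

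Our purpose is to show that this efficiency already fails on a tree that is barely more than a segment. We use a comb with $4n$ sites inside $\mathbb Z\times\{0,1\}$, with ferromagnetic interactions and no external field. Every third horizontal bond is weak, with a strength depending on $\tau$ but not on $n$. The sequential sampler finds a ground state in polynomial time. For the partially parallel sampler, started uniformly at random and cooled along any monotone schedule, we prove the following.

- For an open set of interactions, success with probability $1/2$ requires time $e^{\kappa n}$ (Theorem 1).
- For independent interactions, uniform in the allowed intervals, the logarithm of the required time is at least of order $\sqrt n$, in probability (Theorem 2).
- In these two cases the invariant measure concentrates on the ground states only at inverse temperatures of order $n$ and $\sqrt n$. For the Gibbs measure, order $\log n$ suffices.

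All these orders are attained, and the limiting support is the correct one (Theorem 3). So the algorithm works in the sense of [6], but parallel updating makes it exponentially slower. Unlike the counterexamples in [6], the effect survives when the interactions are drawn from continuous distributions.

The cause is a ratchet. Simultaneous updates change the rate at which a domain wall crosses a site of degree three by a bounded factor, and this factor depends on the direction of crossing. The factors multiply along the comb, and they create deep traps that are absent from the energy.

Known rates for parallel annealing, such as those of Trouvé [15] and the recent ones of Fukushima-Kimura and Sakai [8] for related schemes, concern a fixed system at large times. Their exponents depend only on the exponential orders of the transition probabilities, so they do not detect bounded factors. The same holds for the description of the limiting support by Alós-Ferrer and Netzer [1]. Under the name $\varepsilon$-SCA, our sampler was shown in [7] to mix rapidly at high temperature, and it beat the sequential one in the experiments reported there.

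The closest negative result we know is an example of De Sa, Olukotun and Ré [5], in which lock-free Gibbs sampling mixes exponentially more slowly than sequential sampling. It uses interactions involving all the variables, designed to detect collisions. Lower bounds for sequential annealing on trees, for the independent set problem, appear in [3]. We know of no earlier superpolynomial separation between the two samplers considered here for a ferromagnet.

That a random mixture of unbiased mechanisms can produce a drift is familiar from Parrondo's games [10], and the exponent $\sqrt n$ is that of Sinai's walk [13]. Ising dynamics with a built-in asymmetry are studied in [4, 9]. In our model the interactions are symmetric, and the asymmetry comes from the updating scheme.

Section 2 contains the definitions and two polynomial bounds for comparison. Section 3 approximates the sampler on the comb by a biased voter model. The lower bounds are proved in Section 4 and the matching upper bounds in Section 5.

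We close with a remark on scope. Our constants are poor, and the bias per branching site is modest: it equals $21/20$ when $\tau=1/2$. The results exclude a general efficiency theorem for ferromagnets, even on trees of degree three. They say nothing about the constant ferromagnet on a square.

## 2. The samplers and the comb

Let $\Lambda\subset\mathbb Z^2$ be finite and connected, let $\Omega=\{-1,+1\}^\Lambda$, and put
$$H(\eta)=\sum_{\langle x,y\rangle}J_{x,y}\,\eta(x)\eta(y),\qquad \mu_\beta(\eta)\propto e^{\beta H(\eta)}.$$
The sum runs over nearest neighbors in $\Lambda$. All $J_{x,y}$ are positive, so the set $\Omega^*$ of maxima of $H$ consists of the two constant configurations. A bond is *unsatisfied* if its spins differ.

To update a site is to draw its spin from $\mu_\beta$ conditioned on the other spins. Write
$$\varepsilon=e^{-2\beta},\qquad p(s)=\frac{\varepsilon^s}{1+\varepsilon^s}.$$
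A spin updated in a local field of absolute value $s$ opposes that field with probability $p(s)$.

*Sequential dynamics.* At each step one uniformly chosen site is updated.

*Partially parallel dynamics.* At each step every site is independently updated with probability $\tau$ and left idle with probability $\bar\tau=1-\tau$. All updates read the previous configuration. The transition matrix is $Q=Q_{\tau,\beta}$ and the invariant measure is $\mu_{\tau,\beta}$.

A *schedule* is a deterministic sequence $0\le\beta_0\le\beta_1\le\cdots$. It may depend on $\Lambda$ and on the interactions, and it may be constant. The annealing process $(\eta_t)$ uses $Q_{\tau,\beta_t}$ between times $t$ and $t+1$.

*The comb.* For $n\ge2$, the set $\Lambda_n$ is the union of $n$ *cells*. Cell $i$ has a *center* $x_i=(3i-1,0)$ and three *leaves*: the *arms* $u_i=(3i-2,0)$ and $v_i=(3i,0)$, and the *tooth* $z_i=(3i-1,1)$. The interactions are named as follows.

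```
              z_i
               |
              c_i
               |
 u_i --a_i--  x_i  --b_i-- v_i --w_i-- u_(i+1)
```

We set $w_0=w_n=0$. Let $\delta=1/100$ and $0<w\le\delta/2$. The interactions are *$w$-admissible* if
$$a_i,b_i\in[3,3+\delta],\qquad c_i\in[2,2+\delta],\qquad w_i\in[w,2w]\quad(0<i<n).\tag{1}$$

Throughout, $\tau\in(0,1)$ is fixed. The positive constants $K,\kappa$, and those implied by $O(\cdot)$, depend only on $\tau$ and may change from line to line.

**Proposition 1.** *For $w$-admissible interactions, the sequential sampler at $\beta=(\log n)/w$ satisfies $\mathbb P(\eta_t\notin\Omega^*)\le5/n$ for all $t\ge n^{43/w}$, from any initial configuration.*

*Proof.* Under $\mu_\beta$ each bond of the tree is unsatisfied with probability at most $\varepsilon^w=n^{-2}$. Hence $\mu_\beta(\Omega^*)\ge1-4/n$.

For the mixing time we use the cutwidth argument of [2]. Order the sites as $u_1,x_1,z_1,v_1,u_2,\dots$, so that at most two bonds leave any initial segment. Join $\eta$ to $\eta'$ by correcting the spins in this order.

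Suppose this path uses a given transition out of $\xi$. Let $\xi'$ agree with $\eta$ on the sites already treated and with $\eta'$ elsewhere. Then $\xi'$ determines $(\eta,\eta')$, and
$$\mu_\beta(\eta)\mu_\beta(\eta')\le e^{25\beta}\mu_\beta(\xi)\mu_\beta(\xi').$$
Paths have length at most $4n$, and each flip has probability at least $e^{-17\beta}/(8n)$. The canonical path bound [12, Chapter 13] gives a spectral gap of at least $(32n^2e^{42\beta})^{-1}$.

The spectrum is nonnegative and $\min\mu_\beta\ge e^{-17\beta n}$. So for $t\ge e^{43\beta}$ the total variation distance from $\mu_\beta$ is at most $\exp(17\beta n-e^\beta/(32n^2))$. This is at most $1/n$, because $\beta\ge200\log n$. $\square$

The next statement is a quantitative form of Theorem 2 of [6], obtained by their method.

**Proposition 2.** *Consider a segment of $N\ge2$ sites with interactions in $[J_-,J_+]$, where $J_->0$. The partially parallel sampler at $\beta=2(\log N)/J_-$ satisfies $\mathbb P(\eta_t\notin\Omega^*)\le K/N$ for all $t\ge N^{1+8J_+/J_-}$, from any initial configuration.*

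*Proof.* Let $m_x=\cosh2\beta J_{x-1,x}+\cosh2\beta J_{x,x+1}$, with missing interactions equal to zero. An updated site $x$ copies its neighbor $y$ with probability $\sinh(2\beta J_{x,y})/m_x$, and otherwise takes a fair random sign. The latter probability lies between $e^{-4\beta J_+}$ and $2/m_x$.

Tracing the copies backwards in time gives coalescing paths, which are stopped at the random signs. All paths from time $t$ are stopped before time $0$, except with probability $Ne^{-\tau N}$. It therefore suffices to treat the stationary process.

If stopping is replaced by holding, a path is a lazy walk with conductances $\sinh2\beta J_{x,x+1}$. Its expected time at $x$ before it reaches a given end of the segment is at most $m_xN/(\tau\sinh2\beta J_-)$. So a path is stopped before reaching that end with probability at most $r=2N^2/\sinh2\beta J_-$.

Two paths therefore meet or exchange positions before either is stopped, except with probability $2r$. At every step a meeting is at least $\bar\tau$ times as likely as an exchange. The largest probability $F$ that two paths fail to coalesce thus satisfies $F\le2r+F/(1+\bar\tau)$. Hence $F\le K/N^2$, and we sum over neighboring pairs. $\square$

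## 3. A biased voter model for the cells

From now on the interactions are $w$-admissible and the dynamics is partially parallel.

*Marks.* At each step every updated site receives an independent instruction, which we call a mark. A *noise* mark carries a fair random sign, which becomes the new spin. With $p_0=p(a_i+b_i+c_i)$, the conditional probabilities of the marks are as follows.

| Site | Mark | Probability | Class |
|---|---|---|---|
| $u_i$ | noise | $2p(a_i+w_{i-1})$ | costly |
| | copy $v_{i-1}$ | $p(a_i-w_{i-1})-p(a_i+w_{i-1})$ | costly |
| | copy $x_i$ | the remainder | ordinary |
| $z_i$ | noise | $2p(c_i)$ | cheap |
| | copy $x_i$ | the remainder | ordinary |
| $x_i$ | noise | $2p_0$ | costly |
| | copy $z_i$ | $p(a_i+b_i-c_i)-p_0$ | costly |
| | copy $u_i$ | $p(b_i+c_i-a_i)-p_0$ | cheap |
| | copy $v_i$ | $p(a_i+c_i-b_i)-p_0$ | cheap |
| | majority of the leaves | the remainder | ordinary |

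The marks at $v_i$ are those at $u_i$, with $b_i,w_i,u_{i+1}$ in place of $a_i,w_{i-1},v_{i-1}$. The remainder at $x_i$ is nonnegative because $\tanh$ is subadditive on $[0,\infty)$. Checking each configuration of the neighbors shows that the marks produce $Q$.

Every instruction is an increasing function of the configuration. Hence processes driven by the same marks remain ordered.

In the rest of this section $\beta\ge\beta_*$, where $\beta_*$ is large and depends only on $\tau$. The probabilities of cheap marks are $O(\varepsilon^{1.99})$, and those of costly marks are $O(\varepsilon^{2.99})$. The same bounds hold for their derivatives in $\beta$.

*Reduced dynamics.* Let $P$ be the transition matrix obtained by replacing each costly mark with the ordinary mark of its site. Under $P$ the cells evolve independently.

A cell is *aligned* if its center and both arms have the same sign. Under $P$ an aligned cell stays aligned, with the same sign. A *reset* of a cell is a step in which the center is idle and all three leaves copy it. A reset makes the cell constant, and it has probability at least $\tau^3\bar\tau/2$ under both $P$ and $Q$.

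Under $P$, cell $i$ therefore acquires a final sign $\sigma_i$. Put
$$\phi_i(\eta)=\mathbb E^P_\eta\,\sigma_i.$$
This is an increasing function of the spins in cell $i$, and $P\phi_i=\phi_i$.

For $\sigma\in\{\pm1\}^n$, let $\nu^\sigma$ be the law under which each cell $i$ is aligned with sign $\sigma_i$, and the teeth independently oppose their centers with probabilities $p(c_i)$. Define
$$\Pi f(\eta)=\mathbb E^P_\eta\,\nu^\sigma(f),\qquad \Gamma f=\sum_{t\ge0}(P^tf-\Pi f).$$
A cell reaches its limiting law after one reset and a later update of its tooth. So if $f$ depends on at most six cells, the series converges geometrically, and in the supremum norm
$$\|\Gamma f\|\le K\|f\|,\qquad (P-I)\Gamma f=\Pi f-f,\qquad \|(Q-P)f\|\le K\varepsilon^{2.99}\|f\|.\tag{2}$$

We also need regularity in the parameters. On a fixed number of cells, $P$ is a polynomial in the probabilities of the cheap marks, with coefficients depending only on $\tau$. Because of the resets, the linear system defining $\phi_i$ and the matrix $I-P+\Pi$ stay nonsingular when these probabilities vanish. Thus $\phi_i$, $\Pi$ and $\Gamma=(I-P+\Pi)^{-1}-\Pi$ are smooth functions of the cheap probabilities near zero.

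*The bias.* Consider one cell at zero temperature, where all marks are ordinary. Let $f_j$ be the probability that its final sign is minus, when it starts with a plus center and $j$ minus leaves. Then $f_0=f_1=0$ and $0<f_2<1$. With a minus center and $j$ minus leaves, the probability is $1-f_{3-j}$. Set
$$\alpha=(1+\bar\tau)f_2,\qquad \gamma=\bar\tau(1-f_2)+\tau(1-f_3).$$

**Lemma 1.** *For every $\tau\in(0,1)$ we have $\alpha>\gamma>0$.*

*Proof.* Since $f_2<1$, we have $\gamma>0$. Conditioning on the first step gives
$$f_2=\bar\tau^3f_2+\tau\big[\bar\tau^2+2\tau\bar\tau(1-f_2)+\tau^2(1-f_3)\big].$$
Equivalently, $1=(1+\bar\tau+\bar\tau^2+2\tau\bar\tau)f_2+\tau^2f_3$. Substituting this for the $1$ in $\gamma=1-\bar\tau f_2-\tau f_3$ yields
$$\alpha-\gamma=\tau\bar\tau\,(f_3-f_2).\tag{3}$$
Now run two cells with common marks, from the minus sets $\{u,v,z\}$ and $\{u,v\}$. If only $u$ is updated in the first step, these sets become $\{v,z\}$ and $\{v\}$. By monotonicity, $f_3-f_2\ge\tau\bar\tau^3f_2>0$. $\square$

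**Remark.** By (3), $\alpha-\gamma$ tends to zero in both the sequential limit $\tau\to0$ and the synchronous limit $\tau\to1$. At $\tau=1/2$ one finds $f_2=7/18$, $f_3=1/2$ and $\alpha/\gamma=21/20$.

Define
$$L_i=\tau\varepsilon^{c_i}(\alpha\varepsilon^{a_i}+\gamma\varepsilon^{b_i}),\qquad R_i=\tau\varepsilon^{c_i}(\alpha\varepsilon^{b_i}+\gamma\varepsilon^{a_i}),$$
$$\lambda_i=(\varepsilon^{-w_{i-1}}-\varepsilon^{w_{i-1}})L_i,\qquad \rho_i=(\varepsilon^{-w_i}-\varepsilon^{w_i})R_i,\qquad k_i=2(\varepsilon^{w_{i-1}}L_i+\varepsilon^{w_i}R_i).$$
By (1),
$$\kappa\varepsilon^{5.02}\le L_i,R_i\le K\varepsilon^5,\qquad k_i\ge\kappa\varepsilon^{5.03},\qquad \lambda_i,\rho_i,k_i\le K\varepsilon^{4.99}.\tag{4}$$
For a vector $y$ let
$$(\mathcal Ly)_i=\lambda_i(y_{i-1}-y_i)+\rho_i(y_{i+1}-y_i)-k_iy_i.$$
This is the generator of a walk on $\{1,\dots,n\}$ that is killed at rate $k_i$. Note that $\lambda_1=\rho_n=0$.

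The next lemma says that, to leading order, cell $i$ copies its neighbors at rates $\lambda_i$ and $\rho_i$, and takes a random sign at rate $k_i$.

**Lemma 2.** *For all $\sigma$ and $i$,*
$$\nu^\sigma(Q\phi_i-\phi_i)=(\mathcal L\sigma)_i+O(\varepsilon^{5.9}).$$

*Proof.* By symmetry take $\sigma_i=+1$. We drop the index $i$ within the cell, and describe a state of the cell by its set of minus sites. Let $F(A)$ be the probability of final sign minus under $P$, starting from $A$. By smoothness, $F(A)$ differs from its zero temperature value by $O(\varepsilon^{1.99})$. Also $F(\emptyset)=F(\{z\})=0$.

In one step of $P$ from $\{u\}$, three independent things can happen:

- the arm $u$ stays minus, with probability $\bar\tau$;
- the tooth turns minus, with probability $\tau\varepsilon^c+O(\varepsilon^{3.98})$;
- the center turns minus, with probability $\tau\varepsilon^{b+c-a}+O(\varepsilon^{3.98})$.

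The zero temperature values at $\{u,z\}$, $\{u,x\}$ and $\{x\}$ are $f_2$, $1-f_2$ and $1-f_3$. Since $F(\{u\})=O(\varepsilon^{1.99})$, we get
$$F(\{u\})=\bar\tau F(\{u\})+\tau\varepsilon^c\,\bar\tau f_2+\tau\varepsilon^{b+c-a}\gamma+O(\varepsilon^{3.98}).$$
Consequently
$$(1-p(c))F(\{u\})+p(c)F(\{u,z\})=\alpha\varepsilon^c+\gamma\varepsilon^{b+c-a}+O(\varepsilon^{3.98}).\tag{5}$$

Now make one step of $Q$ from $\nu^\sigma$. The center turns minus only by noise or by copying a minus tooth, which has probability $O(\varepsilon^{5.99})$. The three leaves are independently minus, with probabilities
$$\tau p(a+\sigma_{i-1}w_{i-1}),\qquad \tau p(b+\sigma_{i+1}w_i),\qquad p(c).$$
Both arms are minus with probability $O(\varepsilon^{5.98})$. By (5) and its mirror image, the expectation of $F$ after the step is
$$\varepsilon^{\sigma_{i-1}w_{i-1}}L_i+\varepsilon^{\sigma_{i+1}w_i}R_i+O(\varepsilon^{5.9}).$$
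Since $\phi_i=1-2F$, multiplying by $-2$ gives the claim. $\square$

To pass from $\nu^\sigma$ to arbitrary configurations we use a perturbed test function, a standard device in averaging (see [11]). Suppose that $Pf=f$, that $\|f\|\le1$, and that $f$ depends on at most two cells. Put $\psi=\Gamma(Qf-f)$. By (2), $\|\psi\|\le K\varepsilon^{2.99}$ and
$$(Q-I)(f+\psi)=\Pi(Qf-f)+(Q-P)\psi=\Pi(Qf-f)+O(\varepsilon^{5.9}).\tag{6}$$
Take $f=\phi_i$ and call the correction $\psi_i$. Lemma 2 gives
$$(Q-I)(\phi_i+\psi_i)=(\mathcal L\phi)_i+O(\varepsilon^{5.9}).\tag{7}$$
Here $\psi_i$ depends only on the cells within distance one of $i$, and the error term only on those within distance two.

The entries of $Q-P$ are polynomials in the mark probabilities, and each monomial contains a costly probability. With the smoothness noted above, this gives
$$\|\psi_i\|+\|\partial_\beta\psi_i\|\le K\varepsilon^{2.99}.\tag{8}$$

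*The potential.* Let $V_0=0$ and
$$V_i(\beta)=\sum_{j\le i}\log\frac{R_j}{L_j}=\sum_{j\le i}g\big(\beta(a_j-b_j)\big),\qquad g(y)=\log\frac{\alpha e^y+\gamma e^{-y}}{\alpha e^{-y}+\gamma e^y}.$$
By Lemma 1, $g$ is odd and increasing, with limit $\Theta=\log(\alpha/\gamma)>0$ at $+\infty$. Moreover $g'(y)\le Ke^{-2|y|}$.

Fix a reference cell $m$ and put
$$\pi_i=e^{V_i-V_m}/R_i=e^{V_{i-1}-V_m}/L_i.$$
Then
$$\pi_i\rho_i=\pi_{i+1}\lambda_{i+1}=2\sinh(2\beta w_i)\,e^{V_i-V_m}.\tag{9}$$
So the walk is drawn towards the maxima of $V$, and a cell at a high maximum should be nearly insensitive to distant cells. To prove this we must control the errors in (7) over long times.

Consider ordered pairs $\eta^-\le\eta^+$, on which $P$ and $Q$ act through common marks. Let $D_i$ be the indicator that the two configurations differ in cell $i$. For an interval of cells $\mathcal I=\{i_1,\dots,i_2\}$ containing $m$, set
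$$\mathcal D=\sum_{i\in\mathcal I}\pi_iD_i,\qquad \omega_{\mathcal I}(\beta)=\max_{i\in\mathcal I}|\partial_\beta(V_i-V_m)|.$$
Let $B=\pi_{i_1}+\pi_{i_2}$, except that $B=0$ when $\mathcal I=\{1,\dots,n\}$.

**Lemma 3.** *For $\beta\ge\beta_*$ there is a function $Z=Z_\beta$ of ordered pairs, depending only on the cells within distance one of $\mathcal I$, such that*
$$\tfrac12\varepsilon^{2.5}\,\mathcal D\le Z\le3(\mathcal D+B),\tag{10}$$
$$QZ-Z\le-\varepsilon^{5.1}\mathcal D+B,\tag{11}$$
$$|\partial_\beta Z|\le(2\omega_{\mathcal I}+K)Z.\tag{12}$$

*Proof.* Put $\theta=\varepsilon^{2.5}$ and
$$d_i=\tfrac12\big(\phi_i(\eta^+)-\phi_i(\eta^-)\big),\qquad \hat\psi_i=\tfrac12\big(\psi_i(\eta^+)-\psi_i(\eta^-)\big).$$
Call cell $i$ *settled* if $D_i=0$, or if it is aligned with sign plus in $\eta^+$ and with sign minus in $\eta^-$. Let $U_i$ be the indicator that it is not settled. A settled cell has $d_i=D_i$, so
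$$0\le d_i\le D_i,\qquad U_i\le D_i\le d_i+U_i.$$
Under $P$ a settled cell stays settled, and a reset settles any cell. Hence
$$QU_i\le(1-\kappa)U_i+K\varepsilon^{2.99}(D_{i-1}+D_i+D_{i+1}),\tag{13}$$
where $D_j=0$ for nonexistent cells. Define
$$Y=B+\sum_{i\in\mathcal I}\pi_i(d_i+\theta U_i),\qquad Z=Y+\sum_{i\in\mathcal I}\pi_i\hat\psi_i.$$

By (4), $\pi_i\le K\varepsilon^{-0.02}\pi_j$ whenever $|i-j|\le2$. Therefore
$$\sum_{i\in\mathcal I}\pi_i\sum_{|j-i|\le2}D_j\le K\varepsilon^{-0.02}(\mathcal D+B).\tag{14}$$
We also have $\theta(\mathcal D+B)\le Y\le2\mathcal D+B$. The function $\hat\psi_i$ vanishes if the two configurations agree in cells $i-1,i,i+1$. So (8) and (14) give
$$\sum_{i\in\mathcal I}\pi_i\big(|\hat\psi_i|+|\partial_\beta\hat\psi_i|\big)\le K\varepsilon^{0.47}Y\le Y/3.\tag{15}$$
Thus $\frac23Y\le Z\le\frac43Y$, and (10) follows.

For (11), apply (7) to $\eta^+$ and $\eta^-$ and subtract. The two error terms cancel unless the configurations differ within distance two of cell $i$. Next use (13), multiplied by $\theta$. Since $\kappa\theta\ge k_i$ and $d_i+U_i\ge D_i$, we obtain
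$$(Q-I)(d_i+\hat\psi_i+\theta U_i)\le\lambda_i(d_{i-1}-d_i)+\rho_i(d_{i+1}-d_i)-k_iD_i+K\varepsilon^{5.49}\sum_{|j-i|\le2}D_j.$$
Multiply by $\pi_i$ and sum over $\mathcal I$. By (9) the first two terms telescope, leaving at most $K\varepsilon^{4.99}B$. By (4) and (14),
$$QZ-Z\le-(\kappa\varepsilon^{5.03}-K\varepsilon^{5.47})\,\mathcal D+K\varepsilon^{4.99}B.$$
This implies (11) when $\beta_*$ is large.

For (12) we first show that
$$|\partial_\beta d_i|\le K(d_i+\theta U_i).\tag{16}$$
This is trivial if $D_i=0$. Otherwise fix one of the finitely many pairs of states of the cell. Then $d_i$ is a smooth function of the three cheap probabilities $y_1,y_2,y_3$, and it is nonnegative for all small nonnegative values of them. Also $|\partial_\beta y_j|\le Ky_j$.

If $d_i$ is positive at $y=0$, then $d_i\ge\kappa$ and (16) is clear. If it vanishes at $y=0$, its linear part has nonnegative coefficients. Taylor's formula then gives $|\partial_\beta d_i|\le Kd_i+K\varepsilon^{3.98}$. Since $d_i+\theta U_i\ge\theta$, this proves (16).

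Finally, $|\partial_\beta\log\pi_i|\le\omega_{\mathcal I}+11$. Differentiating the weights $\pi_i$ in $Z$ therefore contributes at most $\frac43Y(\omega_{\mathcal I}+11)\le2Z(\omega_{\mathcal I}+11)$. By (15) and (16), the remaining terms contribute at most $KY$. This proves (12). $\square$

## 4. Lower bounds for the annealing time

Let $M\ge1$ be an integer. We call a probability measure on $\Omega$ *$M$-disordered* if it gives $\Omega^*$ mass at most $2(2/3)^M$, and its expected number of unsatisfied bonds is at least $2(M-1)/9$. For $M\ge4$ the mass of $\Omega^*$ is then less than $1/2$.

A *window* is an interval of cells $\{m-\ell,\dots,m+\ell\}$ with $\ell\ge1$. For $n\ge3M$, put $\ell=\lfloor n/(3M)\rfloor$ and divide the first $M(2\ell+1)$ cells into $M$ windows. We call the interactions an *$M$-sawtooth* if, in each of these windows,
$$a_i-b_i>\delta/2\quad\text{for }i\le m,\qquad b_i-a_i>\delta/2\quad\text{for }i>m.$$
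The $w$-admissible $M$-sawtooth interactions contain an open box whose side lengths do not depend on $n$.

**Theorem 1.** *For every $\tau\in(0,1)$ there are $\kappa,w_*,n_0>0$ with the following property. Let $w\le w_*$ and $n\ge n_0M$, and let the interactions be a $w$-admissible $M$-sawtooth.*

*(a) If $\eta_0$ is uniform on $\Omega$, then for every schedule the law of $\eta_t$ is $M$-disordered for all $t\le\exp(\kappa n/M)$.*

*(b) The measure $\mu_{\tau,\beta}$ is $M$-disordered for all $\beta\le\kappa n/M$.*

**Theorem 2.** *For every $\tau\in(0,1)$ there are $\kappa,w_*,n_0>0$ with the following property. Let $w\le w_*$ and $n\ge n_0M$, and let the interactions be independent and uniform on the intervals (1). With probability at least $1-e^{-M/4}$, statements (a) and (b) hold with $\sqrt{n/M}$ in place of $n/M$.*

Both theorems follow from one estimate. Fix a threshold $\bar\beta\ge\beta_*$. A window $\mathcal W$ with middle cell $m$ is a *peak of height $h$* if
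$$V_m(\beta)-V_{m\pm\ell}(\beta)\ge h\quad\text{for all }\beta\ge\bar\beta,\qquad\text{and}\qquad \int_{\bar\beta}^\infty\omega_{\mathcal W}(\beta)\,d\beta\le h/8.\tag{17}$$

**Lemma 4.** *There are $\kappa,h_0>0$, depending only on $\tau$, and $w_*>0$, depending only on $\tau$ and $\bar\beta$, such that the following holds. Suppose that $w\le w_*$ and that there are $M$ disjoint peaks of height $h\ge h_0$. Then (a) and (b) hold with $h$ in place of $n/M$.*

*Proof.* Fix one peak $\mathcal W$. Let $\eta^+_t$ and $\eta^-_t$ start from $\eta_0$ inside $\mathcal W$, and use the same marks as $\eta_t$ there. Outside $\mathcal W$, keep them equal to $+1$ and $-1$ respectively. Then $\eta^-_t\le\eta_t\le\eta^+_t$.

Let $e_i(t)$ be the probability that $\eta_t^+$ and $\eta_t^-$ differ in cell $i$. We bound $e_m(t)$ in three ranges of temperature.

*High temperatures.* Let $t_0\le\infty$ be the first time at which $\beta_t\ge\bar\beta$. In a step before $t_0$, all four sites of a cell receive noise marks with probability at least $s=\tau^4e^{-68\bar\beta}$. This removes any difference in the cell.

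A new difference can appear in a cell only when an arm copies the adjacent cell. Since $|p'|\le\beta/2$, each such mark has probability at most $2\bar\beta w$. Hence, for $i\in\mathcal W$ and $t<t_0$,
$$e_i(t+1)\le(1-s)e_i(t)+2\bar\beta w\big(e_{i-1}(t)+e_{i+1}(t)\big).$$
Put $q=e^{-\Theta}/2$ and $w_*=\min\{\delta/2,\ sq/(4\bar\beta)\}$, and let $r(i)=\ell+1-|i-m|$. Induction on $t$ gives
$$e_i(t)\le q^{r(i)}\qquad(i\in\mathcal W,\ t\le t_0).\tag{18}$$

The increments of $V$ are bounded by $\Theta$. So (17) gives $V_i-V_m\le-h+\Theta r(i)$ for $i\in\mathcal W$ and $\beta\ge\bar\beta$. Taking $i=m$ and using (18), we find that $e_m(t)\le e^{-h}$ for $t\le t_0$. By (4) we also have
$$\pi_i\le Ke^{11\beta-h+\Theta r(i)}\qquad(i\in\mathcal W,\ \beta\ge\bar\beta).\tag{19}$$

*Low temperatures.* Apply Lemma 3 with $\mathcal I=\{m-\ell+1,\dots,m+\ell-1\}$. The function $Z$ depends only on cells in $\mathcal W$, so (11) applies to the pair $(\eta^-_t,\eta^+_t)$. For $t\ge t_0$ let
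$$G_t=\mathbb E\,Z_{\beta_t}(\eta^-_t,\eta^+_t).$$
By (19), $B\le Ke^{11\beta-h}$. By (10), (18) and (19), $G_{t_0}\le Ke^{11\beta_{t_0}-h}$. By (11) and (12),
$$G_{t+1}\le\exp\Big(\int_{\beta_t}^{\beta_{t+1}}(2\omega_{\mathcal W}+K)\,d\beta\Big)\big(G_t+Ke^{11\beta_t-h}\big).$$
The schedule is monotone, so by (17) the exponential factors up to time $t$ have product at most $e^{h/4+K\beta_t}$.

Since $\pi_m=1/R_m\ge\kappa\varepsilon^{-5}$, inequality (10) gives $D_m\le Z$. Hence there is a constant $K_1$, depending only on $\tau$, such that
$$e_m(t)\le K(t+1)\,e^{K_1\beta_t-3h/4}\qquad\text{for all }t\ge0.\tag{20}$$

*Very low temperatures.* Let $t_1\le\infty$ be the first time at which $\beta_t>h/(4K_1)$. The state at a time $t\ge1$ depends on the schedule only through $\beta_0,\dots,\beta_{t-1}$, so (20) also holds with $\beta_{t-1}$ in place of $\beta_t$. Thus $e_m(t)\le K(t+1)e^{-h/2}$ for $t\le t_1$.

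In each later step, an arm of cell $m$ copies an adjacent cell with probability at most $2e^{-5h/(4K_1)}$. Altogether, for every schedule and every $t$,
$$e_m(t)\le K(t+1)e^{-\kappa h}.\tag{21}$$

*Constant schedules.* If $\beta_t\equiv\beta$, the law of the pair converges, because in each step all sites of $\mathcal W$ receive noise marks with positive probability. For $\beta<\bar\beta$ we already know that $e_m(t)\le e^{-h}$. For $\beta\ge\bar\beta$, integrating (11) against the limit law gives $\mathbb E\,\mathcal D\le\varepsilon^{-5.1}B$. In both cases
$$\lim_{t\to\infty}e_m(t)\le Ke^{22\beta-h}.\tag{22}$$

*Conclusion.* Decrease $\kappa$ and choose $h_0$ large. Then the right side of (21) is less than $1/6$ for $t\le e^{\kappa h}$, and that of (22) is less than $1/6$ for $\beta\le\kappa h$.

By symmetry $\eta_t(x_m)$ is a fair sign. So $e_m(t)\le1/6$ implies
$$\mathbb P\big(\eta^+_t(x_m)=+1\big)\le\tfrac23,\qquad \mathbb P\big(\eta^-_t(x_m)=+1\big)\ge\tfrac13.$$
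The pairs attached to different peaks are independent, because they use disjoint sets of marks and initial spins. Therefore $\mathbb P(\eta_t\equiv+1)\le(2/3)^M$, and the same holds for $-1$.

If $m$ and $m'$ are the middle cells of successive peaks, then $\eta_t(x_m)=+1$ and $\eta_t(x_{m'})=-1$ with probability at least $1/9$. The opposite pattern is equally likely. Either pattern forces an unsatisfied bond between $x_m$ and $x_{m'}$. This proves (a), and (b) follows by letting $t\to\infty$ along a constant schedule. $\square$

*Proof of Theorem 1.* Choose $\bar\beta\ge\beta_*$ with $g(\bar\beta\delta/2)\ge0.95\,\Theta$. For each cell $j$ of a window and $\beta\ge\bar\beta$, the quantity $|g(\beta(a_j-b_j))|$ increases in $\beta$ and lies in $[0.95\,\Theta,\Theta]$. Therefore
$$V_m-V_{m\pm\ell}\ge0.95\,\Theta\ell,\qquad \int_{\bar\beta}^\infty\omega_{\mathcal W}\,d\beta\le2\ell\cdot0.05\,\Theta=0.1\,\Theta\ell.$$
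Each of the $M$ windows is thus a peak of height $0.8\,\Theta\ell$, and Lemma 4 applies. $\square$

*Proof of Theorem 2.* Take $200M$ disjoint windows with $\ell=\lfloor n/(600M)\rfloor$. The variables $X_j=a_j-b_j$ are independent and symmetric, with bounded density. As $\beta\to\infty$, the increments of $V$ tend to $\Theta\operatorname{sgn}X_j$. By the central limit theorem, for large $\ell$ a given window satisfies both inequalities
$$V_m(\infty)-V_{m\pm\ell}(\infty)\ge\Theta\sqrt\ell\tag{23}$$
with probability at least $1/50$.

The increments $X_jg'(\beta X_j)$ of $\partial_\beta V$ are independent and centered. Their variance is at most
$$K\int x^2e^{-4\beta|x|}\,dx\le K\beta^{-3}.$$
Doob's inequality, applied on each side of $m$, gives $\mathbb E\,\omega_{\mathcal W}(\beta)\le K\sqrt\ell\,\beta^{-3/2}$. By Markov's inequality,
$$\mathbb P\Big(\int_{\bar\beta}^\infty\omega_{\mathcal W}\,d\beta>0.1\,\Theta\sqrt\ell\Big)\le K\bar\beta^{-1/2}.$$
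Choose $\bar\beta\ge\beta_*$, depending only on $\tau$, so that this is at most $1/100$.

Suppose that (23) holds and the integral is at most $0.1\,\Theta\sqrt\ell$. Then $V_m-V_{m\pm\ell}\ge0.9\,\Theta\sqrt\ell$ for all $\beta\ge\bar\beta$, and the window is a peak of height $0.8\,\Theta\sqrt\ell$.

The windows are thus peaks independently, each with probability at least $1/100$. By Chernoff's bound, at least $M$ of them are peaks with probability at least $1-e^{-M/4}$. Lemma 4 completes the proof. $\square$

One might try to avoid these bounds by restarting, or by recording the best configuration seen. Neither gives a polynomial algorithm.

**Corollary.** *Take $M=\lfloor\sqrt n\rfloor$ in Theorem 1, with $n$ large. There is $\kappa'>0$, depending only on $\tau$, such that for a uniform start and every schedule,*
$$\mathbb P\big(\eta_t\in\Omega^*\text{ for some }t\le e^{\kappa'\sqrt n}\big)\le e^{-\kappa'\sqrt n}.$$
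*For the random interactions of Theorem 2, the same holds with $n^{1/3}$ in place of $\sqrt n$, with probability tending to one.*

*Proof.* Sum the bound in (a) over $t$. In the random case take $M=\lfloor n^{1/3}\rfloor$. $\square$

**Remark.** Approximate optimization is slow as well. Fix a large $t$, and apply Theorem 2 with $M=\lfloor\kappa^2n/(\log t)^2\rfloor$. With probability tending to one as $n\to\infty$, every schedule leaves an expected density of unsatisfied bonds at least of order $(\log t)^{-2}$ at time $t$.

**Remark.** The condition $w\le w_*$ was used only for (18). Suppose that the schedule tends to infinity and does not depend on $n$ or on the interactions. Then $t_0$ is a constant. Differences spread by at most one cell per step, so (18) holds with an extra factor $q^{-t_0}$ for every $w\le\delta/2$. For such schedules, part (a) of both theorems holds for all $w\le\delta/2$, with $n_0$ depending on the schedule. In this sense one family of interactions serves for every $\tau\in(0,1)$.

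## 5. Limiting support and matching upper bounds

It remains to show that the algorithm does converge on the comb, and that the orders found above are exact. Let
$$\Delta(\beta)=\max_{0\le i\le n}V_i(\beta)-\min_{0\le i\le n}V_i(\beta),$$
so that $\Delta(\beta)\le\Theta n$.

**Theorem 3.** *Let $\tau\in(0,1)$ and $0<w\le\delta/2$, and let the interactions be $w$-admissible.*

*(a) $\mu_{\tau,\beta}(\Omega^*)\to1$ as $\beta\to\infty$.*

*(b) Suppose that $\beta\ge\beta_*$ and $\beta w\ge\max\{\Delta(\beta),4\log n\}$. Under the constant schedule $\beta$, and from any initial configuration, $\mathbb P(\eta_t\notin\Omega^*)\le K/n$ for all $t\ge e^{11\beta}$.*

*Proof.* Let $\beta\ge\beta_*$. Draw $\eta$ from $\mu_{\tau,\beta}$, and let $\sigma$ be the vector of final signs of the reduced dynamics started at $\eta$. Put $\chi(i,j)=\mathbb E\,\sigma_i\sigma_j$.

For $i<j$, the function $f=\phi_i\phi_j$ satisfies $Pf=f$. Under $\nu^\sigma$ the arms are deterministic, so the cells are still independent after one step of $Q$. Lemma 2 and (4) then give
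$$\nu^\sigma(Qf-f)=\sigma_j(\mathcal L\sigma)_i+\sigma_i(\mathcal L\sigma)_j+O(\varepsilon^{5.9}).$$
Integrating (6) against $\mu_{\tau,\beta}$, we obtain
$$(\mathcal L_1+\mathcal L_2)\chi(i,j)=O(\varepsilon^{5.9})\quad(i<j),\qquad \chi(i,i)=1,$$
where $\mathcal L_1$ and $\mathcal L_2$ act on the first and second variable.

Let $\chi^*(i,j)$ be the probability that two independent continuous time walks with generator $\mathcal L$, started at $i$ and $j$, meet before either is killed. It solves the same equations without the error term. Evaluate the difference of the two equations at a maximum of $|\chi-\chi^*|$. Since $k_i\ge\kappa\varepsilon^{5.03}$, this gives $\|\chi-\chi^*\|\le K\varepsilon^{0.8}$.

If the walks do not meet, then the left one is killed before reaching $n$, or the right one before reaching $1$. Without killing, the expected time spent at $j$ before reaching a given end is at most $\pi_j\sum_{i<n}(\pi_i\rho_i)^{-1}$. By (9) and the definition of $k_j$,
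$$1-\chi^*\le2\Big(\sum_j\pi_jk_j\Big)\Big(\sum_{i<n}\frac1{\pi_i\rho_i}\Big)\le\frac{4n^2e^{\Delta}}{\sinh2\beta w}.$$

Under $Q$, a cell becomes constant with probability at least $\kappa$, and a constant cell ceases to be so with probability $O(\varepsilon^{1.99})$. Hence each cell is nonconstant with $\mu_{\tau,\beta}$-probability $O(\varepsilon^{1.99})$. If all cells are constant and all $\sigma_i$ agree, then $\eta\in\Omega^*$. Therefore
$$1-\mu_{\tau,\beta}(\Omega^*)\le Kn\varepsilon^{0.8}+\frac{2n^3e^{\Delta}}{\sinh2\beta w}.\tag{24}$$
Since $\Delta\le\Theta n$, this proves (a). Under the hypotheses of (b), the right side of (24) is at most $K/n$.

Finally, apply Lemma 3 with $\mathcal I=\{1,\dots,n\}$. Then $B=0$, and (10) and (11) give $QZ\le(1-\varepsilon^{5.1}/3)Z$. Moreover $\max\pi_i/\min\pi_i\le K\varepsilon^{-0.02}e^\Delta$. By (10), the processes started from the two constant configurations differ at time $t$ with probability at most
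$$Kn\,e^{\Delta}\varepsilon^{-2.52}\exp(-\varepsilon^{5.1}t/3).$$
By monotonicity, this bounds the total variation distance to $\mu_{\tau,\beta}$ from any start. For $t\ge e^{11\beta}$ it is at most $Ke^{7\beta}\exp(-e^{0.8\beta}/3)\le K/n$. $\square$

For large $n$, part (b) applies to all admissible interactions with $\beta=\Theta n/w$. So the order $n$ in Theorem 1 cannot be increased, either for the inverse temperature or for the logarithm of the time.

For the random interactions of Theorem 2, fix $y>0$ and take $\beta=y\sqrt n/w$. The increments of $V(\beta)$ are independent, centered and bounded by $\Theta$. Hoeffding's maximal inequality gives $\Delta(\beta)\le\beta w$ with probability at least $1-2e^{-y^2/(8\Theta^2)}$. So the order $\sqrt n$ in Theorem 2 is exact as well.
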